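# Staggered Rollouts with Unequal Chances of Early Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study staggered rollouts in which the order of treatment is random but some units are more likely than others to go first. The relative chances are bounded and stable over time, but they are unobserved and may depend arbitrarily on the potential outcomes. Completely random timing and parallel trends can then both fail. We show that comparisons among finely graded not-yet-treated cohorts still identify the effect on the treated. A minimum-distance estimator converges at rate $N^{-1/2+o(1)}$ under every fixed distribution of unit types, whereas fixed linear adjustments can lose a power of $N$. We give a confidence interval that is valid in finite samples and shrinks at the same rate. When timing is in fact completely random, we determine the shortest length that any valid interval can have, including the constant in its exponent.

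## 1 Introduction

Many studies of staggered treatments argue that the date of treatment is a matter of luck. Roth and Sant'Anna (2023), henceforth RS, formalize this by making all assignments of dates to units equally likely. Contrasts between cohorts that are still untreated then have mean zero. RS collect such contrasts in a vector $\hat X$ and use them to reduce the variance of a difference in means $\hat\theta_0$, through estimators
$$\hat\theta_\beta=\hat\theta_0-\hat X'\beta. \tag{1}$$
They also suggest checking the design by testing whether $\hat X$ has mean zero.

However, luck need not be evenly distributed. The year of a heart attack is hard to predict, but some people are at higher risk in every year. They are over-represented in early cohorts, and their outcomes may follow different trends. We ask whether $\hat X$ then reveals the *size* of the bias, and at what cost in precision.

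In this paper, we show that it does, and that the cost is smaller than any power of the number of units $N$. We keep the design-based framework of RS but give each unit an unknown weight $\lambda_i\in[1,\Gamma]$. The next unit to be treated is drawn from those remaining with probability proportional to its weight. Outcomes are bounded and unaffected by future treatment, but are otherwise unrestricted.

For intuition, fix a period and consider the average untreated outcome among the last fraction $v$ of units to be treated. Since high-weight units leave first, this average drifts with $v$. It is observed whenever all of these units are still untreated. In a large population it is an analytic function of $v$, so the observed part determines its value at $v=1$, which is the missing counterfactual mean.

Analytic continuation usually converts an error of size $\epsilon$ into a fractional power of $\epsilon$. Our first result confirms this for the class (1). A suitable fixed $\beta$ gives a consistent estimator, but when $\Gamma\ge2$ no fixed choice comes close to the root-$N$ rate.

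Our main result is that a nonlinear estimator avoids this loss. It has error $N^{-1/2+o(1)}$ under every fixed distribution of weights and outcomes, even though that distribution need not be identified. A companion confidence interval covers in every finite population and has length of the same order.

We then find the price of this robustness when it turns out to be unnecessary. If all weights are equal, the shortest valid interval has expected length
$$N^{-1/2}\exp\Big\{(\kappa+o(1))\frac{\log N}{\log\log N}\Big\},\qquad \kappa=\operatorname{artanh}\sqrt{\frac{\log b}{\log a}}. \tag{2}$$
Here $b$ is the share untreated when the outcome is measured, and $a$ is the share still untreated when the record of treatment dates ends.

**Related Literature.** Athey and Imbens (2022) and RS assume equal chances. Shaikh and Toulis (2021) allow proportional hazards that depend on *observed* covariates. Rambachan and Roth (2020) allow unknown assignment probabilities and characterize the resulting bias. Bounds on such probabilities are usually used for sensitivity analysis, which gives intervals that do not shrink to a point (Rosenbaum 2002; Aronow and Lee 2013). Recent panel methods handle latent heterogeneity using long outcome histories and restrictions on the outcome process (e.g., Zhang 2026). We use a single period of outcomes and restrict the assignment instead.

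The closest idea is the timing-of-events approach of Abbring and van den Berg (2003), which combines no anticipation with a mixed proportional hazard for treatment. Their outcome is a duration with its own hazard model, and their results concern identification. Identifying a mixed proportional hazard model itself typically relies on covariates (Elbers and Ridder 1982), which we do not have. Related uses of auxiliary variation include future treatments (Elwert and Pfeffer 2022), noise in a running variable (Eckles et al. 2020), and the order of survey response (Behaghel et al. 2015). Cortez, Eichhorn and Yu (2022) extrapolate across rollout stages to handle interference.

Our linear estimator adapts the extrapolation method of Demanet and Townsend (2019). It is known that entire functions can be extrapolated more stably than other analytic functions (see Batenkov, Demanet and Mhaskar 2019). Our curve is generally not entire. It has an entire parametrization, but the parametrization is unknown. The new technical step, Proposition 2.2, shows that this is enough.

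## 2 Model and Theoretical Results

### 2.1 Model

Unit $i\in\{1,\dots,N\}$ is first treated in period $G_i\in\{1,\dots,T,\infty\}$, and we observe $G_i$ and $Y_{it}=Y_{it}(G_i)$. The potential outcomes $Y_{it}(g)$ and cohort sizes $N_g$ are fixed. Throughout, we focus on one outcome period $t<T$ and write $y_i=Y_{it}(\infty)$. Fix $\Gamma>1$.

**Assumption 1 (Unequal chances).** There are weights $\lambda_i\in[1,\Gamma]$ and independent exponential variables $V_i$ with rates $\lambda_i$. The $N_1$ units with the smallest $V_i$ form cohort 1, the next $N_2$ form cohort 2, and so on.

**Assumption 2 (No anticipation and bounded outcomes).** For all $i$, $Y_{it}(g)=y_i$ whenever $g>t$, and $|y_i|\le1$.

Neither $\lambda_i$ nor $V_i$ is observed. Assumption 1 describes successive sampling (Rosén 1972), and equal weights give exactly the design of RS.

**Remark 1 (Proportional hazards).** If units adopt independently with hazards $\lambda_ih(\cdot)$, for any baseline $h$, their order is distributed as in Assumption 1. The substantive restriction is that *relative* hazards do not change over time. This rules out, for example, selection on a temporary dip in the outcome.

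Let $v_g=N^{-1}\sum_{g'>g}N_{g'}$ be the share untreated in period $g$, and put $b=v_t$ and $a=v_T$. Our rate results, but not our coverage result, require the later cohorts to be moderately fine.

**Assumption 3 (Asymptotics).** As $N\to\infty$, the numbers $\Gamma$ and $0<a<b<1$ are fixed, and $\max_{t<g\le T}N_g/N=o(1/\log^2N)$.

Thus a polylogarithmic number of periods suffices. If every unit is eventually treated, the last cohorts can be pooled to make $a>0$.

**Notation.** Let $\mathcal P$ be the set of distributions of $(\lambda,y)$ on $[1,\Gamma]\times[-1,1]$, and let $P_N\in\mathcal P$ be the distribution in the finite population. Expectations are over the assignment. The phrase *under sampling from $P$* means that the pairs $(\lambda_i,y_i)$ are independent draws from $P$, and that expectations also average over them. We write $\|\cdot\|_I$ for the supremum norm on $I$. Constants $C$ may depend on $a,b,\Gamma$, the confidence level, and any subscripts. Bounds stated under Assumption 3 hold for all sufficiently large $N$.

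### 2.2 Target Parameter

We study the average effect on the units treated by period $t$,
$$\theta=\frac1{N(1-b)}\sum_{i:G_i\le t}(Y_{it}-y_i).$$
With equal weights, its expectation is the calendar-time parameter $\theta_t$ of RS. We write $\operatorname{RMSE}(\tilde\theta)=\mathbb E[(\tilde\theta-\theta)^2]^{1/2}$.

Let $\bar Y_{>g}$ be the mean of $Y_{it}$ among units with $G_i>g$. Let $\hat\theta_0$ be the period-$t$ mean of the treated units minus $\bar Y_{>t}$. With $\bar y=N^{-1}\sum_iy_i$, we have
$$\theta=\vartheta(\bar y),\qquad\text{where}\quad\vartheta(\mu)=\hat\theta_0-\frac{\mu-\bar Y_{>t}}{1-b}. \tag{3}$$
The function $\vartheta$ is observed, so the problem is to learn $\bar y$.

For $P\in\mathcal P$, define
$$S_P(s)=\int e^{-\lambda s}\,dP,\qquad F_P(s)=\int ye^{-\lambda s}\,dP,\qquad \Phi_P=F_P\circ S_P^{-1}\ \text{ on }(0,1].$$
We call $\Phi_P$ the *selection curve*. Note that $\Phi_{P_N}(1)=\bar y$.

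**Lemma 2.1 (Identification).** *Each $\Phi_P$ is 1-Lipschitz and real analytic. If $\Phi_P=\Phi_Q$ on $[a,b]$, then $\Phi_P=\Phi_Q$ on $(0,1]$.*

The not-yet-treated cohorts trace out this curve on $[a,b]$. Define the discrepancy
$$D(Q)=\max_{t\le g\le T}\big|v_g\bar Y_{>g}-\Phi_Q(v_g)\big|$$
and the critical value $c_N=\big(8+\sqrt{2\log(1/\alpha)}\big)/\sqrt N$.

**Lemma 2.2.** *Under Assumptions 1 and 2, $\mathbb E[D(P_N)^2]\le64/N$ and $\mathbb P(D(P_N)>c_N)\le\alpha$.*

**Example 1 (Two types).** Suppose half of the units have $(\lambda,y)=(1,1)$ and half have $(2,0)$. Then $S=(e^{-s}+e^{-2s})/2$ and $F=e^{-s}/2$, so
$$\Phi(v)=\big(\sqrt{1+8v}-1\big)/4.$$
If $b=3/8$, the mean of $y_i$ tends to $2/3$ among the untreated and to $2/5$ among the treated. Hence $\hat\theta_0$ has asymptotic bias $-4/15$.

### 2.3 Linear Estimators

Let $\hat X_g=\bar Y_{>g}-\bar Y_{>t}$ for $t<g\le T$. These contrasts compare cohorts before they are treated, so the estimators (1) belong to the class of RS. Our first result describes how well a nonrandom $\beta$ can remove selection bias.

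**Proposition 2.1.** *Suppose Assumptions 1–3 hold.*

*(i) There are $\gamma=\gamma(a,b,\Gamma)\in(0,1)$ and nonrandom $\beta_N$ such that $\operatorname{RMSE}(\hat\theta_{\beta_N})\le CN^{-\gamma/2}$ in every population. Moreover, $\gamma\to1$ as $\Gamma\downarrow1$.*

*(ii) Let $\Gamma\ge2$. There is $\delta=\delta(b)>0$ with the following property. For every nonrandom sequence $\beta_N$, there is a fixed $P\in\mathcal P$ such that, under sampling from $P$, $\operatorname{RMSE}(\hat\theta_{\beta_N})$ is not $O(N^{-1/2+\delta})$.*

The exponent $\gamma$ is given in the appendix, and $\beta_N$ solves a linear program that involves no outcomes. Adding contrasts from other periods does not overturn part (ii), since outcomes in those periods could all be zero.

**Example 1 (continued).** Although $S$ and $F$ are entire, $\Phi$ has a branch point at $v=-1/8$. The branch point moves as the shares of the two types change. A fixed $\beta$ must handle all of these curves at once, and this is what drives part (ii).

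### 2.4 A Nearly Root-$N$ Estimator

The next result is the key to doing better. It says that continuation of any given selection curve is almost Lipschitz against all competitors in the model.

**Proposition 2.2 (Stability).** *For every $P\in\mathcal P$ and $\eta\in(0,1)$,*
$$\|\Phi_Q-\Phi_P\|_{[a,1]}\le C_{P,\eta}\,\|\Phi_Q-\Phi_P\|_{[a,b]}^{1-\eta}\qquad\text{for all }Q\in\mathcal P.$$

The difficulty is that $Q$ can fit the curve well while having a very different distribution of weights from $P$. The proof therefore discards the parametrization $(S_P,F_P)$. Any limit of well-fitting competitors gives another entire parametrization of the *true* curve. In that parametrization, the gap between the curves extends holomorphically to regions that exhaust the plane, apart from a discrete set. Recurrence of planar Brownian motion then yields an exponent arbitrarily close to one.

Define the minimum-distance estimator
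$$\hat\theta^{MD}=\vartheta\big(\Phi_{\hat Q}(1)\big),\qquad \hat Q\in\arg\min_{Q\in\mathcal P}D(Q),$$
breaking ties by taking the smallest $\Phi_{\hat Q}(1)$.

**Proposition 2.3.** *Suppose Assumptions 1–3 hold. For every $P\in\mathcal P$ and $\eta\in(0,1)$, and in every population,*
$$\operatorname{RMSE}(\hat\theta^{MD})\le\min\Big\{CN^{-\gamma/2},\ C_{P,\eta}\big(N^{-1/2}+\|\Phi_{P_N}-\Phi_P\|_{[a,1]}\big)^{1-\eta}\Big\}. \tag{4}$$
*Under sampling from any fixed $P\in\mathcal P$, $\operatorname{RMSE}(\hat\theta^{MD})\le N^{-1/2+o(1)}$.*

**Remark 2 (Uniformity).** The nearly root-$N$ rate is pointwise in $P$, and $C_{P,\eta}$ comes from a compactness argument. We have not shown that this rate holds uniformly over $\mathcal P$. Proposition 2.1(ii) is also pointwise, so the two kinds of estimator are being compared under the same criterion.

### 2.5 Inference

Let $CI$ be the convex hull of $\{\vartheta(\Phi_Q(1)):Q\in\mathcal P,\ D(Q)\le c_N\}$.

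**Proposition 2.4.** *Under Assumptions 1 and 2, $\mathbb P(\theta\in CI)\ge1-\alpha$ for every $N$ and every population. If Assumption 3 also holds, the expected length of $CI$ satisfies the bound in (4). In particular, it is at most $N^{-1/2+o(1)}$ under sampling from any fixed $P\in\mathcal P$.*

A researcher who suspects that timing is completely random will want to know what this protection costs. Call an interval *honest* if it covers $\theta$ with probability at least $1-\alpha$ in every population satisfying Assumptions 1 and 2. For each honest interval, take its largest expected length over populations with equal weights. Let $\ell_N$ be the infimum of this quantity over honest intervals.

**Proposition 2.5 (The price of robustness).** *Let $\alpha\in(0,1/2)$ and suppose Assumption 3 holds. Then $\ell_N$ is given by (2), and $CI$ attains this rate.*

Thus the $o(1)$ in Proposition 2.4 cannot be dropped. The constant $\kappa$ is the same for every $\Gamma>1$, and it tends to zero as $a\to0$. Precision therefore improves when treatment dates are followed for longer, even if no further outcomes are collected.

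### 2.6 Implications for Existing Estimators

Difference-in-differences estimators such as that of Callaway and Sant'Anna (2021) adjust $\hat\theta_0$ using outcomes from before period $t$. So does the default estimator of RS. In Example 1, suppose that earlier outcomes are independent noise. Their contrasts then vanish in the limit, tests for pre-trends have nothing to detect, and the bias of $-4/15$ remains. The information about the bias lies in the *period-$t$* contrasts among later cohorts, which are lost when those cohorts are pooled into one comparison group.

### 2.7 Extensions and Practical Considerations

**Remark 3 (Few cohorts).** With $T$ fixed, $CI$ remains valid but need not shrink to a point. A few cohorts can still be informative. Suppose $\Phi_Q(v_g)=cv_g$ at $k$ distinct cutoffs. Then $e^s(F_Q-cS_Q)(s)$ vanishes at $k$ points $s_g\le\log(1/v_g)$, and its $k$th derivative is bounded by $2(\Gamma-1)^k$ on $[0,\infty)$. The interpolation remainder formula gives
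$$|\Phi_Q(1)-c|\le\frac{2(\Gamma-1)^k}{k!}\prod_g\log(1/v_g).$$
For $\Gamma=2$ and cutoffs $0.8,0.6,0.4,0.2$, this is below $0.015$.

**Remark 4 (Unknown $\Gamma$).** Point estimation does not require $\Gamma$ to be known. Use the smallest integer bound for which $\min_QD(Q)\le N^{-1/2}\log N$. By Lemma 2.2, this bound is at most $\lceil\Gamma\rceil$ with probability tending to one. Inequality (A.4) then gives an error of $O_p(N^{-1/2+\eta})$ for every $\eta>0$ under sampling from $P$.

**Remark 5 (Random cohort sizes).** The proof of Lemma 2.2 controls all cutoffs simultaneously. Coverage therefore also holds when cohort sizes are random, as in Remark 1.

**Remark 6 (Computation).** Given the marginal distribution of $\lambda$, the curve $\Phi_Q$ is linear in $\mathbb E_Q[y\mid\lambda]$, so the fit is a linear program. The outer search over that marginal is not convex. We have not optimized $c_N$ or studied numerical performance, and the subpolynomial factors may be large at realistic sample sizes.

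## 3 Conclusion

When units have unequal but stable chances of early treatment, the contrasts used to test random timing also identify the bias from its failure. Correcting this bias costs less than any power of $N$ under every fixed distribution of types, although some cost is unavoidable. Whether the same rate holds uniformly over all populations remains open.

## Appendix A: Proofs

Write $x_a=\log(1/a)$, $x_b=\log(1/b)$ and $\Delta=D(P_N)$. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. Put $\rho(x)=|x|+\sqrt{x^2-1}$ for $|x|\ge1$ and $\rho(x)=1$ otherwise. We use three standard facts.

**(F1)** If $p$ has degree at most $d$, then $\|p'\|_{[-1,1]}\le d^2\|p\|_{[-1,1]}$, and $|p(x)|\le\rho(x)^d\|p\|_{[-1,1]}$ for real $x$. Also $\mathsf T_d(x)\ge\rho(x)^d/2$ for $x\ge1$ (Borwein and Erdélyi 1995, ch. 5).

**(F2)** Suppose $f$ is holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $R$. Then $f=\sum_kf_k\mathsf T_k$ there, with $|f_k|\le2MR^{-k}$ (Trefethen 2013, Theorem 8.1).

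**(F3)** Let $\Omega\subset\mathbb C$ be bounded and open, and let $J\subset\Omega$ be a nondegenerate closed segment. Let $\omega_s$ be the hitting distribution on $J$ of Brownian motion started at $s$ and killed on leaving $\Omega$. Then $s\mapsto\omega_s(J)$ is continuous. If $f$ is holomorphic on $\Omega$ and $|f|\le M$, then
$$\log|f(s)|\le\int_J\log|f|\,d\omega_s+(1-\omega_s(J))\log M.$$
This is the harmonic-measure inequality for subharmonic functions (Ransford 1995, ch. 4).

### Proof of Lemma 2.1

The functions $S_P$ and $F_P$ are entire. On the real line, $S_P'<0$ and $|F_P'|\le|S_P'|$. The claims follow from the inverse function theorem and the identity theorem. ∎

The Lipschitz property implies that, for all $s\ge0$, $v\in(0,1]$ and $f\in\mathbb R$,
$$|f-\Phi_P(v)|\le|f-F_P(s)|+|v-S_P(s)|. \tag{A.1}$$
In particular, $P\mapsto\Phi_P(v)$ is continuous under weak convergence. Since $\mathcal P$ is weakly compact, $\hat\theta^{MD}$ is well defined.

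### Proof of Lemma 2.2

Let $\hat S(s)=N^{-1}\sum_i1[V_i>s]$ and $\hat F(s)=N^{-1}\sum_iy_i1[V_i>s]$. Their means are $S_{P_N}$ and $F_{P_N}$. Almost surely, for each $g\ge t$ there is an $s$ with $\hat S(s)=v_g$ and $\hat F(s)=v_g\bar Y_{>g}$. By (A.1),
$$\Delta\le\Delta^*:=\|\hat F-F_{P_N}\|_{[0,\infty)}+\|\hat S-S_{P_N}\|_{[0,\infty)}.$$

By symmetrization, the $L^2$ norm of the first term is at most twice that of $N^{-1}\sup_s|\sum_i\varsigma_iy_i1[V_i>s]|$, where the $\varsigma_i$ are independent fair signs. Given the $V_i$, the supremum is a maximum of partial sums. Doob's inequality bounds its $L^2$ norm by $2\sqrt N$. The second term is handled in the same way, so $\mathbb E[(\Delta^*)^2]\le64/N$.

Changing one $V_i$ changes $\Delta^*$ by at most $2/N$. McDiarmid's inequality therefore gives $\mathbb P(\Delta^*>8/\sqrt N+x)\le e^{-Nx^2/2}$. ∎

### Proof of Proposition 2.1

We first prove two lemmas. Write $m_P(v)=\Phi_P(v)/v$.

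**Lemma A.1.** *The function $x\mapsto m_P(e^{-x})$ extends holomorphically to $\Sigma=\{|\operatorname{Im}x|<\pi/(2(\Gamma-1))\}$, where it is bounded by $\sqrt2$.*

*Proof.* Take $s=\sigma+i\tau\in\bar\Sigma$, and let $E_\sigma$ denote expectation under $e^{-\lambda\sigma}dP/S_P(\sigma)$. The phases $e^{-i\lambda\tau}$ lie in an arc of length at most $\pi/2$, so $|E_\sigma e^{-i\lambda\tau}|\ge1/\sqrt2$. Hence $S_P\ne0$ and $|F_P/S_P|\le\sqrt2$ on $\bar\Sigma$.

Let $K=-\log S_P$, with $K(0)=0$. If $\lambda'$ is an independent copy of $\lambda$, then
$$\operatorname{Re}K'(s)=\frac{E_\sigma[\lambda\cos((\lambda-\lambda')\tau)]}{E_\sigma[\cos((\lambda-\lambda')\tau)]}\ge1,$$
because the cosines are nonnegative. Integrating along segments gives $|K(s)-K(s')|\ge|s-s'|$ and $|\operatorname{Im}K(s)|\ge|\operatorname{Im}s|$.

Thus $K$ is injective, and $K(\Sigma)\cap\Sigma$ is open and nonempty. It is also closed in $\Sigma$: if $K(s_n)\to x\in\Sigma$, then $(s_n)$ is Cauchy and its limit $s$ satisfies $|\operatorname{Im}s|\le|\operatorname{Im}x|$. So $K(\Sigma)\supset\Sigma$, and $(F_P/S_P)\circ K^{-1}$ is the required extension. ∎

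Define
$$r=\tanh\Big(\frac{\Gamma-1}4\log\frac ba\Big),\qquad z(v)=\frac1r\tanh\Big(\frac{\Gamma-1}2\log\frac v{\sqrt{ab}}\Big),$$
$$R=\rho(1/r),\qquad \gamma=1-\frac{\log\rho(z(1))}{\log R}.$$
Then $z$ maps $[a,b]$ onto $[-1,1]$ and $1<z(1)<1/r$, so $\gamma\in(0,1)$. As $\Gamma\downarrow1$, $z(1)$ stays bounded and $R\to\infty$, so $\gamma\to1$.

**Lemma A.2.** *Under Assumption 3, there are nonrandom weights $w_t,\dots,w_T$ summing to one such that, for all $P,Q\in\mathcal P$,*
$$\sum_g|w_g|\le CN^{(1-\gamma)/2},\qquad\Big|\Phi_P(1)-\sum_gw_gm_P(v_g)\Big|\le CN^{-\gamma/2}, \tag{A.2}$$
$$\|\Phi_Q-\Phi_P\|_{[a,b]}\le C\max_{t\le g\le T}|\Phi_Q(v_g)-\Phi_P(v_g)|+CN^{-1/2}. \tag{A.3}$$

*Proof.* Let $d=\lceil\log N/(2\log R)\rceil$ and $z_g=z(v_g)$. For large $N$, every point of $[-1,1]$ is within $1/(2d^2)$ of some $z_g$. By (F1), polynomials of degree at most $d$ then satisfy $\|p\|_{[-1,1]}\le2\max_g|p(z_g)|$.

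Fix $v\in[a,1]$ and put $\rho_v=\rho(z(v))$. We have $|p(z(v))|\le2\rho_v^d\max_g|p(z_g)|$. By linear programming duality, there are weights with $\sum_g|w_g|\le2\rho_v^d$ and $\sum_gw_gp(z_g)=p(z(v))$ for all such $p$. In particular, they sum to one.

The map $x\mapsto\tanh((\Gamma-1)x/2)$ takes $\Sigma$ conformally onto the unit disc. By Lemma A.1, $m_P=f\circ z$, where $f$ is holomorphic and bounded by $\sqrt2$ on the disc of radius $1/r$. This disc contains the open ellipse in (F2). Hence
$$\Big|m_P(v)-\sum_gw_gm_P(v_g)\Big|\le\sum_{k>d}2\sqrt2R^{-k}(\rho_v^k+2\rho_v^d)\le C(\rho_v/R)^d.$$
Taking $v=1$ gives (A.2). For $v\in[a,b]$ we have $\rho_v=1$, and subtracting the approximations for $P$ and $Q$ gives (A.3). ∎

*Proof of part (i).* Set $\beta_g=w_g/(1-b)$ for $g>t$, so that $\hat\theta_\beta=\vartheta(\sum_gw_g\bar Y_{>g})$. Since $|\bar Y_{>g}-m_{P_N}(v_g)|\le\Delta/a$, (A.2) gives $|\hat\theta_\beta-\theta|\le CN^{-\gamma/2}(1+\sqrt N\Delta)$. Now apply Lemma 2.2.

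*Proof of part (ii).* Let $y_{[k]}$ be the outcome $y_i$ of the unit with the $k$th largest $V_i$. We can write $\hat\theta_{\beta_N}=\vartheta(\hat\mu)$ with $\hat\mu=N^{-1}\sum_kW_ky_{[k]}$. The $W_k$ are nonrandom, average to one, and vanish for $k>Nb$.

Suppose the RMSE is $O(N^{-1/2+\delta})$ under sampling from every $P$. If $\lambda=1$ and $y$ is a fair sign, then $\mathbb E(\hat\mu-\bar y)^2=N^{-2}\sum_k(W_k-1)^2$. Hence $N^{-1}\sum_k|W_k|=O(N^\delta)$.

For $u\in[2,3]$, let $P_u$ put mass $2/(1+u)$ on $(\lambda,y)=(1,1)$ and the rest on $(2,0)$. Direct calculation gives $\Phi_{P_u}'(v)=(1-v+vu^2)^{-1/2}$.

Under sampling from $P_u$, the variables $U_i=S_{P_u}(V_i)$ are independent uniforms, and $\mathbb E[y_i\mid U_i]=\Phi'_{P_u}(U_i)$. Their order statistics satisfy $\mathbb E|U_{(k)}-k/N|\le CN^{-1/2}$, and $\Phi'_{P_u}$ is Lipschitz. Thus $\mathbb E[\hat\mu-\bar y]=B_N(u)+O(N^{-1/2+\delta})$, where
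$$B_N(u)=\frac1N\sum_{k\le Nb}\frac{W_k}{\sqrt{1-k/N+u^2k/N}}-\frac2{1+u}.$$
It follows that $B_N(u)=O(N^{-1/2+\delta})$ for each $u\in[2,3]$.

Consider the rectangle $\Omega=\{-3/4<\operatorname{Re}u<4,\ |\operatorname{Im}u|<\sqrt{1-b}/2\}$. Every radicand has real part at least $3(1-b)/4$ there. So $B_N$ is holomorphic and uniformly $O(N^\delta)$ on $\Omega$. Apply (F3) with $J=[2,3]$, divide by $\log N$, and use the reverse Fatou lemma. For $u_0=\pm1/2$,
$$\limsup_N\frac{\log|B_N(u_0)|}{\log N}\le\delta-\tfrac12\omega_{u_0}(J).$$

Take $\delta=\frac14\min\{\omega_{1/2}(J),\omega_{-1/2}(J)\}$, which is positive and depends only on $b$. Then $B_N(\pm1/2)\to0$. But the sum defining $B_N$ is even in $u$, so $B_N(1/2)-B_N(-1/2)=8/3$ for every $N$. This is a contradiction. ∎

### Proof of Proposition 2.2

Suppose the claim fails. Then there are $Q_n\in\mathcal P$ with
$$\|\Phi_{Q_n}-\Phi_P\|_{[a,1]}>n\,\epsilon_n^{1-\eta},\qquad\epsilon_n=\|\Phi_{Q_n}-\Phi_P\|_{[a,b]}.$$
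The left side is at most 2, so $\epsilon_n\to0$.

*Step 1: Reparametrize the true curve.* Pass to a subsequence along which $Q_n\to Q$ weakly. Write $(S_n,F_n)$ and $(S,F)$ for the transforms of $Q_n$ and $Q$. These functions are bounded by $e^{\Gamma|s|}$, so $S_n\to S$ locally uniformly on $\mathbb C$. By continuity, $\Phi_Q=\Phi_P$ on $[a,b]$. Lemma 2.1 then gives
$$\Phi_P(S(s))=F(s)\qquad\text{for all }s\ge0.$$

*Step 2: Choose a large domain.* Fix a nondegenerate segment $J\subset[0,x_a]$ with $S(J)\subset(a,b)$. The zero set $\mathcal Z$ of $S'$ is closed, discrete and disjoint from $\mathbb R$. Put
$$\Omega_k=\{s:|s|<k,\ \operatorname{dist}(s,\mathcal Z)>1/k\}.$$

Planar Brownian motion started in $[0,x_a]$ almost surely hits $J$ and almost surely avoids the countable set $\mathcal Z$. Its path up to the hitting time is compact, so it lies in some $\Omega_k$. Hence the probability of hitting $J$ before leaving $\Omega_k$ increases to one. By Dini's theorem, we can fix $k$ so that $[0,x_a]\subset\Omega_k$ and $\omega_s(J)\ge1-\eta$ for all $s\in[0,x_a]$.

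*Step 3: Extend the gap between the curves.* Choose $c,L>0$ such that $|S'|\ge c$ on $\bar\Omega_k$ and $|S''|\le L$ on $\{|s|\le k+1\}$. Let $r_0=\min(1,c/L)$. For large $n$, $|S_n-S|<cr_0/2$ on $\Omega_k$. Thus, for $s\in\Omega_k$ and $|s'-s|=r_0$,
$$|S(s')-S_n(s)-S'(s)(s'-s)|<\tfrac12Lr_0^2+\tfrac12cr_0\le|S'(s)(s'-s)|.$$

By Rouché's theorem, the equation $S(s')=S_n(s)$ has exactly one solution $\psi_n(s)$ within distance $r_0$ of $s$, and this solution is simple. By uniqueness and the implicit function theorem, $\psi_n$ is holomorphic on $\Omega_k$. By uniqueness and conjugation, it is real for real $s$. Therefore
$$H_n=F_n-F\circ\psi_n$$
is holomorphic on $\Omega_k$. It is bounded by $M=2e^{\Gamma(k+1)}$, which does not depend on $n$.

*Step 4: Conclude.* For $s\in[0,x_a]$ we have $S(\psi_n(s))=S_n(s)\le1$, so $\psi_n(s)\ge0$. Step 1 gives
$$H_n(s)=(\Phi_{Q_n}-\Phi_P)(S_n(s)).$$
For large $n$, $S_n(J)\subset[a,b]$, so $|H_n|\le\epsilon_n\le1$ on $J$. By (F3) and Step 2, $|H_n|\le M\epsilon_n^{1-\eta}$ on $[0,x_a]$.

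Finally, $S_n([0,x_a])\supset[a,1]$ because $\lambda\ge1$. Hence $\|\Phi_{Q_n}-\Phi_P\|_{[a,1]}\le M\epsilon_n^{1-\eta}$, which is a contradiction once $n>M$. ∎

### Proof of Propositions 2.3 and 2.4

If $\Delta\le c_N$, then $P_N$ is among the distributions defining $CI$. Coverage follows from (3) and Lemma 2.2.

Put $\zeta=\|\Phi_{P_N}-\Phi_P\|_{[a,1]}$. For any $Q$, we have $\max_g|\Phi_Q(v_g)-\Phi_P(v_g)|\le D(Q)+\Delta+\zeta$. By (A.3) and Proposition 2.2,
$$|\Phi_Q(1)-\bar y|\le\zeta+C_{P,\eta}\big(D(Q)+\Delta+\zeta+N^{-1/2}\big)^{1-\eta}. \tag{A.4}$$
Applying (A.2) to $Q$ and $P_N$ also gives
$$|\Phi_Q(1)-\bar y|\le CN^{-\gamma/2}\big(1+\sqrt N(D(Q)+\Delta)\big).$$
Now $D(\hat Q)\le\Delta$, every $Q$ defining $CI$ has $D(Q)\le c_N$, and $\zeta\le2$. Lemma 2.2 and Jensen's inequality give (4) for both the RMSE and the expected length.

Under sampling from $P$, inequality (A.1) and conditional Jensen give
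$$\zeta\le\mathbb E\Big[\|\hat F-F_P\|_{[0,\infty)}+\|\hat S-S_P\|_{[0,\infty)}\ \Big|\ (\lambda_i,y_i)_{i\le N}\Big].$$
The symmetrization argument of Lemma 2.2 applies to the independent pairs $(V_i,y_i)$ and yields $\mathbb E\zeta^2\le64/N$. Both quantities are therefore $O(N^{-(1-\eta)/2})$ for every $\eta\in(0,1)$. ∎

### Proof of Proposition 2.5

For $0<s_1<s_2$, the affine map from $[s_1,s_2]$ onto $[-1,1]$ sends $0$ to a point of modulus $(s_2+s_1)/(s_2-s_1)$, and
$$\rho\Big(\frac{s_2+s_1}{s_2-s_1}\Big)=\exp\Big(2\operatorname{artanh}\sqrt{s_1/s_2}\Big). \tag{A.5}$$

*Upper bound.* With equal weights, $\Phi_{P_N}(v)=\bar yv$. Take any $Q$ with $D(Q)\le c_N$. Put $f=F_Q-\bar yS_Q$, $s_b=S_Q^{-1}(b)$ and $s_a=S_Q^{-1}(a)\le x_a$. By (A.3),
$$\|f\|_{[s_b,s_a]}\le C(\Delta+N^{-1/2}).$$
Since $-\log S_Q$ is concave and vanishes at zero, $s_b/s_a\le x_b/x_a$.

Let $p$ be the Taylor polynomial of $f$ at zero of degree $d$. Since $|f^{(d+1)}|\le2\Gamma^{d+1}$ on $[0,\infty)$,
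$$\|f-p\|_{[0,x_a]}\le2(\Gamma x_a)^{d+1}/(d+1)!.$$
Choose the smallest $d$ for which the right side is at most $N^{-1/2}$. By Stirling's formula, $d=(1+o(1))\log N/(2\log\log N)$. By (F1) and (A.5),
$$|\Phi_Q(1)-\bar y|=|p(0)|\le Ce^{2\kappa d}(\Delta+N^{-1/2}).$$
Taking expectations bounds the expected length of $CI$ by (2), uniformly over populations with equal weights.

*Lower bound.* We use a two-point argument in the manner of Low (1997). Fix $0<\nu<\min(1,\Gamma-1)$; constants below may depend on $\nu$. Put
$$s_-=\frac{x_b}{(1+\nu)^2},\qquad s_+=(1+\nu)x_a,$$
$$d=\Big\lfloor\frac{(1-\nu)\log N}{2\log\log N}\Big\rfloor,\qquad h=\frac\nu d,\qquad\xi=\frac{N^{-1/2}}{\log^3N}.$$

*Step 1: Two distributions.* Let $A$ be the increasing affine map from $[e^{-hs_+},e^{-hs_-}]$ onto $[-1,1]$. Its coefficients are $O(d)$. Write
$$\xi\,\mathsf T_d(A(q))=\sum_{j=0}^dp_jq^j.$$
The recurrence $\mathsf T_{k+1}(x)=2x\mathsf T_k(x)-\mathsf T_{k-1}(x)$ gives $\sum_j|p_j|\le\xi(Cd)^d\le N^{-\nu/2}$ for large $N$. In particular, $(d+1)|p_j|\le1$.

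Under both $P_0$ and $P_1$, let $\lambda$ be uniform on $\{1+jh:0\le j\le d\}$ and let $y\in\{-1,1\}$. Under $P_0$, $y$ is an independent fair sign. Under $P_1$, $\mathbb E[y\mid\lambda=1+jh]=(d+1)p_j$. Set $Y_{it}(g)=0$ for $g\le t$, and set all outcomes in other periods to zero.

The two distributions share a transform $S$, while
$$F_{P_0}=0,\qquad F_{P_1}(s)=\xi e^{-s}\,\mathsf T_d(A(e^{-hs})).$$
The mean of $y$ is zero under $P_0$ and $\mu_1=\xi\,\mathsf T_d(A(1))$ under $P_1$. Since $A(1)\to(s_++s_-)/(s_+-s_-)$, (F1) and (A.5) give
$$\mu_1\ge N^{-1/2}\exp\Big\{\Big((1-\nu)\operatorname{artanh}\sqrt{s_-/s_+}+o(1)\Big)\frac{\log N}{\log\log N}\Big\}. \tag{A.6}$$

*Step 2: The data cannot distinguish them.* We have $S(s_-)\ge b^{1/(1+\nu)}>b$ and $S(s_+)\le a^{1+\nu}<a$. So, under sampling from either distribution and with probability tending to one, more than $Nb$ of the $V_i$ exceed $s_-$ and fewer than $Na$ reach $s_+$. On this event, the data are a function of the independent variables
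$$O_i=\big(\min(V_i,s_+),\ y_i1[V_i>s_-]\big).$$

On $[s_-,s_+]$, we have $|F_{P_1}|\le\xi$, and (F1) gives $|F'_{P_1}|\le C\xi d^2$. Both $S$ and $|S'|$ are bounded away from zero there. The chi-squared divergence between the two laws of $O_i$ is thus
$$\int_{s_-}^{s_+}\frac{F'_{P_1}(s)^2}{|S'(s)|}\,ds+\frac{F_{P_1}(s_+)^2}{S(s_+)}\le C\xi^2d^4=o(1/N).$$
Hence the total variation distance between the two laws of the data tends to zero.

*Step 3: Honest intervals must be long.* By (3), an honest interval for $\theta$ corresponds to an honest interval $I$ for $\bar y$ that is $1-b$ times as long. Because coverage holds in every population, it also holds under sampling from $P_0$ and from $P_1$.

Since $\sqrt N\mu_1\to\infty$, $\bar y$ lies within $\mu_1/4$ of its mean with probability tending to one under both distributions. By Step 2, $I$ therefore meets both $[-\mu_1/4,\mu_1/4]$ and $[3\mu_1/4,5\mu_1/4]$ with $P_0$-probability at least $1-2\alpha-o(1)$. Its expected length under $P_0$ is at least $(1-2\alpha-o(1))\mu_1/2$.

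Under $P_0$, the $V_i$ are i.i.d. and independent of the $y_i$. The data thus have the same law as in a population with equal weights whose $y_i$ are independent fair signs. Some realization of those signs gives an expected length at least as large as the average. Combining this with (A.6) and letting $\nu\downarrow0$ proves the lower bound in (2). ∎
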